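\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\addtokomafont{title}{\rmfamily\itshape}

\theoremstyle{plain}
\newtheorem{theomain}{Theorem}
\newtheorem{lemm}{Lemma}[section]
\newtheorem{prop}[lemm]{Proposition}
\newtheorem{coro}[lemm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[lemm]{Definition}
\newtheorem{rema}[lemm]{Remark}

\newenvironment{important}{\begin{center}\begin{minipage}{.8\linewidth}\itshape}{\end{minipage}\end{center}}

\title{Bad cycles in Approval Voting with four or more candidates: no sincere, expressive response to the last poll ranking avoids them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent\textbf{Abstract.} We study Approval Voting when all voters revise their ballots after each poll. Kloeckner showed that with four candidates, Laslier's Leader Rule can then cycle without electing an existing Condorcet winner.

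We extend this example to an impossibility theorem. Take $m\ge4$ candidates and any heuristic, possibly randomized and non-neutral, that turns a voter's strict preference and the ranking in the last poll into a ballot that is sincere and expressive (neither empty nor full). Then, on a non-empty open set of profiles with a Condorcet winner, the dynamics has a cycle, possibly a fixed point, that elects someone else at least once. The same argument gives a converse to a theorem of Laslier: in this class, the Leader Rule is the only heuristic such that, for every generic profile with a Condorcet winner, an equilibrium exists and all equilibria elect her.

In contrast, an existing Condorcet winner can be reached from every starting point, for almost all profiles, if ballots may be insincere, if polls give the scores, or if voters remember the last $3m+1$ rankings.
\end{abstract}

\section{Introduction}

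\paragraph*{Polls and heuristics.}

In Approval Voting each voter submits a set of candidates, and the candidate who belongs to the most sets wins. Even a sincere voter has a decision to make, namely how far down her order of preference to go. A poll helps her decide, but once the whole electorate has reacted to it, the next poll may be different and call for new ballots. Kloeckner \cite{Klo20} calls this iteration the \emph{Polling Dynamics}, and the rule by which a voter picks her ballot a \emph{heuristic}.

The reference heuristic is Laslier's Leader Rule: approve every candidate you prefer to the leader of the poll, and approve the leader if you prefer her to the runner-up. When there is a Condorcet winner, this rule has an equilibrium and all its equilibria elect her \cite{Las09}. Kloeckner showed that the equilibrium need not be reached. With four candidates, the polls can follow a cycle in which the Condorcet winner never leads, and this cycle survives small changes in the behavior of voters.

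\paragraph*{Is the Leader Rule to blame?}

The Approval Voting examples of \cite{Klo20} concern particular heuristics, so one may hope that better advice to voters would remove the problem. The Leader Rule only reads two names, whereas a poll ranks all $m$ candidates. A more elaborate heuristic could use this ranking as a shared memory, for instance to confront the leader with each rival in turn. It could also treat candidates differently according to their names, or split like-minded voters between several ballots.

There is much to choose from. With four candidates and sincere ballots that are neither empty nor full, there are already $3^{576}$ deterministic heuristics. We ask whether any heuristic of this kind, deterministic or not, always leads to the Condorcet winner.

\paragraph*{Outline of the main results.}

We consider all heuristics that depend only on the voter's strict preference and on the ranking in the last poll, and that produce sincere and \emph{expressive} (neither empty nor full) ballots. They may be randomized, and we assume neither neutrality nor any form of rationality.

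Our first result (Theorem \ref{t:unique} in Section \ref{s:unique}) is that for $m\ge4$, the property established by Laslier characterizes the Leader Rule in this class. Every other heuristic has, for some generic profile with a Condorcet winner, either no equilibrium electing her or an equilibrium electing someone else. The theorem also holds when equilibria are replaced by cycles with a constant leader.

The Leader Rule is thus the only member of the class that could always lead to the Condorcet winner, and it does not. This gives our second result (Theorem \ref{t:cycles} in Section \ref{s:cycles}): for $m\ge4$, every heuristic of the class has, for some profile with a Condorcet winner, either a cycle that never elects her or no cycle that always elects her. The failure withstands perturbations of a size that depends only on $m$.

The proof looks at profiles where two candidates tie with each other and beat all others. The dynamics has to detect on which side of this tie the electorate lies, so some difference of approval scores must be proportional, as a linear form in the profile, to a majority margin. Sincerity makes such identities very rigid, and we use them to determine the heuristic one position of the poll at a time.

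Four candidates are needed, since the Leader Rule always reaches an existing Condorcet winner for generic profiles with three. In Section \ref{s:other} we show that the impossibility also disappears if ballots may be insincere, if polls give the scores, or if voters remember $3m+1$ rankings. We do not know whether it survives when empty and full ballots are allowed.

\paragraph*{Relation to earlier work.}

A survey of iterative voting is given in \cite{Mei17}. The closest works are those of Laslier \cite{Las09} and Kloeckner \cite{Klo20}. Laslier derives the Leader Rule from expected utility in a large electorate, and Lev, Meir, Obraztsova and Polukarov \cite{LMOP18} derive it from ordinal dominance. Both start from the beliefs of one voter, while Theorem \ref{t:unique} starts from a requirement on the collective outcome.

Brams and Fishburn \cite{BF07} study polls under the assumption that voters adjust their ballots so as to separate the two front-runners. Here this behavior is a conclusion (Lemma \ref{l:duel}). The comparison between polls giving ranks and polls giving scores goes back at least to Reijngoud and Endriss \cite{RE12}.

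More recently, Weigel, Berriaud and Wattenhofer \cite{WBW26} obtained convergence results and long cycles for a specific synchronous dynamics in Plurality Voting. Frank and Peters \cite{FP26} proved a lower bound which, like ours, applies to a whole class of sincere approval heuristics. It concerns the metric distortion of a single response to a plurality poll, and involves no iteration.

In spirit, Theorem \ref{t:cycles} is a voting counterpart of the impossibility theorems of Hart and Mas-Colell for uncoupled dynamics in games \cite{HM03,HM06}. As in their work, requiring convergence on some instances constrains the behavior on others, and a longer memory helps. The use of convexity in the space of profiles follows Young \cite{You75}.

\section{Polling Dynamics driven by rankings}

\subsection{Profiles, heuristics and cycles}

Let $A$ be a set of $m\ge3$ candidates and $\mathcal L(A)$ the set of linear orders on $A$, written as words with the best candidate first. Both preferences and polls are elements of $\mathcal L(A)$. The first candidate of a poll \emph{leads} it, or is \emph{elected} by it.

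A \emph{profile} is a family $w=(w_v)_{v\in\mathcal L(A)}$ of non-negative weights. We identify $v$ with the profile made of one voter with preference $v$, and we add and scale profiles as vectors. The profile with one voter of each preference is denoted by $u$.

The \emph{margin} $M_{xy}$ is the linear form on profiles such that $M_{xy}(v)=1$ if $v$ prefers $x$ to $y$, and $M_{xy}(v)=-1$ otherwise. We say that $x$ \emph{beats} $y$ when $M_{xy}(w)>0$. A \emph{Condorcet winner} is a candidate who beats all others.

Every real antisymmetric matrix is the matrix of margins of some profile, by McGarvey's construction \cite{McG53}. Indeed, if $\rho$ lists the candidates other than $x,y$ and $\bar\rho$ is its reverse, the two voters $xy\rho$ and $\bar\rho xy$ together give $M_{xy}=2$ and cancel on all other pairs.

\begin{defi}
A ballot is \emph{sincere and expressive} for $v$ if it consists of the first $k$ candidates of $v$, for some $1\le k\le m-1$. A \emph{ranking heuristic} assigns to each preference $v$ and each poll $r$ a probability distribution on ballots. It is sincere and expressive if this distribution is always carried by ballots that are so for $v$.
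\end{defi}

The distribution gives the proportions in which the voters with preference $v$ split between ballots after seeing $r$. It does not depend on the profile, which voters do not know. Until Section \ref{s:other}, \emph{heuristic} means sincere and expressive ranking heuristic.

Given a heuristic, let $F_r^x(w)$ be the weight of the voters who approve $x$ after the poll $r$, minus the weight of those who do not. We call it the \emph{score} of $x$. It is a linear form in $w$, and for a single voter $v$ it satisfies:
\begin{itemize}
\item[(H1)] $F_r^x(v)\ge F_r^y(v)$ whenever $v$ prefers $x$ to $y$;
\item[(H2)] $F_r^x(v)=1$ if $x$ is first in $v$, and $F_r^x(v)=-1$ if $x$ is last in $v$.
\end{itemize}

A profile is \emph{generic} if none of the forms $M_{xy}$ and $F_r^x-F_r^y$, with $x\neq y$, vanishes at it. By (H2) these forms are non-zero, so only finitely many hyperplanes are excluded. For generic $w$, the \emph{Polling Dynamics} is the map
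\[\psi_w:\mathcal L(A)\to\mathcal L(A)\]
that sends $r$ to the list of candidates by decreasing $F_r^x(w)$. This is the shifted Polling Dynamics of \cite{Klo20}, with rankings as outcomes. No tie-breaking is involved.

A \emph{cycle} is a periodic orbit of $\psi_w$, and an \emph{equilibrium} is a cycle of length one. When there is a Condorcet winner, a cycle is \emph{good} if she leads all its polls, and \emph{bad} otherwise. Every orbit ends in a cycle. Hence there is no bad cycle if and only if, from every initial poll, the Condorcet winner eventually takes the lead and keeps it.

\subsection{The Leader Rule}

After a poll $r=ab\cdots$, the Leader Rule gives the scores
\begin{equation}\label{e:LR}
F_r^a=M_{ab},\qquad F_r^x=M_{xa}\quad\text{for all }x\neq a.
\end{equation}
These identities determine the ballots. The following is essentially Laslier's result \cite{Las09}, and we include its short proof.

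\begin{lemm}\label{l:laslier}
Under the Leader Rule, for every generic profile with a Condorcet winner $z$, there is a good equilibrium, and every cycle with a constant leader is led by $z$.
\end{lemm}

\begin{proof}
Every poll led by $z$ is sent to the poll that lists $z$ first and the others by increasing $M_{zx}$. This last poll is therefore a good equilibrium.

If $a$ leads throughout a cycle, the other candidates are always listed by decreasing $M_{xa}$, so the cycle is an equilibrium $r=ab\cdots$. Then $F_r^a\ge F_r^b=-F_r^a$, so no candidate other than $a$ has a positive score. Since $z$ has a positive score by \eqref{e:LR}, we get $a=z$.
\end{proof}

The argument that every equilibrium is led by $z$ also applies to non-generic profiles, with any tie-breaking.

\section{Uniqueness of the Leader Rule}\label{s:unique}

The aim of this section is to show that Lemma \ref{l:laslier} holds for no other heuristic.

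\begin{theomain}\label{t:unique}
Let $m\ge4$ and $K\in\{1,2,\dots\}\cup\{\infty\}$. The Leader Rule is the only sincere and expressive ranking heuristic such that, for every generic profile with a Condorcet winner:
\begin{itemize}
\item[\upshape(E)] there exists a good cycle of length at most $K$;
\item[\upshape(C)] every cycle of length at most $K$ with a constant leader is led by the Condorcet winner.
\end{itemize}
\end{theomain}

The case $K=1$ is the converse of Laslier's theorem. The case $K=\infty$ will be used in Section \ref{s:cycles}.

The Leader Rule satisfies (E) and (C) by Lemma \ref{l:laslier}. For the rest of the section, we fix $K$ and a heuristic satisfying both. Finitely many strict linear inequalities that hold at a profile still hold at nearby generic profiles. In particular, (C) has the following consequence.
\begin{itemize}
\item[(C$'$)] If a profile $w$, generic or not, has a Condorcet winner, and the scores $F_r^x(w)$ decrease strictly along $r$, then she leads $r$.
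\end{itemize}

\subsection{Duels}

\begin{defi}
A poll $q$ is an \emph{$\{a,b\}$-duel} if $F_q^a=M_{ab}$ and $F_q^b=M_{ba}$.
\end{defi}

In words, after seeing $q$ every voter approves the one of $a,b$ she prefers, and rejects the other. Nothing is assumed about the positions of $a$ and $b$ in $q$. By (H1), such a poll satisfies
\begin{equation}\label{e:duel}
F_q^x(v)=\begin{cases}1&\text{if $v$ ranks $x$ above both $a$ and $b$,}\\ -1&\text{if $v$ ranks $x$ below both $a$ and $b$.}\end{cases}
\end{equation}

Call a profile \emph{$ab$-tied} if $M_{ab}=0$ and both $a$ and $b$ beat every other candidate. Near such a profile, the dynamics has to use a duel.

\begin{lemm}\label{l:tie}
For every $ab$-tied profile $w$, there is a generic profile $w'$ such that:
\begin{itemize}
\item[\upshape(i)] every strict inequality $F_q^x(w)>F_q^y(w)$ also holds at $w'$;
\item[\upshape(ii)] $\psi_{w'}$ has a cycle that is led throughout by $a$ and contains an $\{a,b\}$-duel;
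\item[\upshape(iii)] in this cycle, the successor of each $\{a,b\}$-duel begins with $ab$.
\end{itemize}
\end{lemm}

\begin{proof}
We first determine which differences of scores are multiples of $M_{ab}$. Suppose that $F_q^x-F_q^y=\lambda M_{ab}$ with $x\ne y$. Exchanging $x$ and $y$ if necessary, we have $\lambda>0$. By (H1), every order placing $a$ above $b$ places $x$ above $y$, which forces $(x,y)=(a,b)$. A voter with $a$ first and $b$ last gives $\lambda=2$. Since the scores given by one voter lie in $[-1,1]$, it follows that $q$ is an $\{a,b\}$-duel.

Add a small multiple of $u$ to $w$, then move slightly inside the hyperplane $M_{ab}=0$. We obtain an $ab$-tied profile $w^*$ with positive weights, which keeps the strict inequalities of (i), and at which the only vanishing margins and differences of scores are multiples of $M_{ab}$.

Let $v$ prefer $a$ to $b$, and set $w^\pm=w^*\pm tv$ with $t>0$ small. These profiles are generic, with Condorcet winners $a$ and $b$ respectively. By the first paragraph, $\psi_{w^+}$ and $\psi_{w^-}$ agree at every poll that is not an $\{a,b\}$-duel. Moreover $a$ and $b$ are consecutive in the image of every $\{a,b\}$-duel, because at $w^*$ they have the same score and no third candidate shares it.

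By (E), $\psi_{w^+}$ has a cycle of length at most $K$ led throughout by $a$. If it contained no $\{a,b\}$-duel, it would also be a cycle of $\psi_{w^-}$, contradicting (C). We take $w'=w^+$.
\end{proof}

To apply this lemma we need some control over the order of the other candidates. It is provided by the next two constructions.

\begin{lemm}\label{l:fixed}
For every poll $r=x_1\cdots x_m$, there is a profile $p$ with $F_r^{x_1}(p)>\dots>F_r^{x_m}(p)$.
\end{lemm}

\begin{proof}
We use Ville's theorem of the alternative: for a real matrix $D$, either all coordinates of $Dp$ are positive for some $p\ge0$, or $\lambda^{\mathsf T}D\le0$ for some non-zero $\lambda\ge0$. If the lemma fails, there are thus $\lambda_1,\dots,\lambda_{m-1}\ge0$, not all zero, such that the form
\[G=\sum_{k=1}^{m-1}\lambda_k\big(F_r^{x_k}-F_r^{x_{k+1}}\big)\]
satisfies $G(v)\le0$ for all $v\in\mathcal L(A)$.

Collecting terms gives $G=\sum_x\gamma_xF_r^x$, where the $\gamma_x$ have sum zero and are not all zero. Let $v=y_1\cdots y_m$ list the candidates by non-increasing $\gamma$. The partial sums $\Gamma_k=\gamma_{y_1}+\dots+\gamma_{y_k}$ are positive for $1\le k\le m-1$, and
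\[G(v)=\sum_{k=1}^{m-1}\Gamma_k\big(F_r^{y_k}(v)-F_r^{y_{k+1}}(v)\big).\]
The differences in this sum are non-negative by (H1) and add up to $2$ by (H2). Hence $G(v)>0$, a contradiction.
\end{proof}

\begin{lemm}\label{l:tail}
Let $r=x_1\cdots x_m$, $2\le k\le m$ and $H=\{x_1,\dots,x_k\}$. There is a profile $g_{r,k}$ such that:
\begin{itemize}
\item all margins inside $H$ vanish, and every member of $H$ beats every non-member;
\item all voters rank $x_{k+1},\dots,x_m$ in this order;
\item for every $\{x_1,x_2\}$-duel $q$, the members of $H$ have score $0$, and $0>F_q^{x_{k+1}}>\dots>F_q^{x_m}$.
\end{itemize}
\end{lemm}

\begin{proof}
For $k\le j\le m$, let $h_j$ consist of the two voters
\[x_{k+1}\cdots x_j\,(x_1x_2\cdots x_k)\,x_{j+1}\cdots x_m
\quad\text{and}\quad
x_{k+1}\cdots x_j\,(x_k\cdots x_2x_1)\,x_{j+1}\cdots x_m,\]
where the parentheses only mark the block $H$. Set $g_{r,k}=mh_k+h_{k+1}+\dots+h_m$.

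The two voters of $h_j$ cancel on the margins inside $H$. By the definition of a duel and \eqref{e:duel}, they also cancel on the scores of the members of $H$. For $i>k$ and $y\in H$, using \eqref{e:duel} again,
\[F_q^{x_i}(g_{r,k})=M_{x_iy}(g_{r,k})=-2m-2(i-k-1)+2(m-i+1)=-2(2i-k-2).\]
This is negative and strictly decreasing in $i$.
\end{proof}

\subsection{Voters must separate the two front-runners}

\begin{lemm}\label{l:duel}
Every poll beginning with $ab$ is an $\{a,b\}$-duel.
\end{lemm}

\begin{proof}
Let $r=abx_3\cdots x_m$, let $p$ be given by Lemma \ref{l:fixed}, and consider the voters
\[v=abx_3\cdots x_m,\qquad v'=bax_3\cdots x_m.\]
We claim that $F_r^b(v')>F_r^a(v')$. Otherwise (H1) gives equality, and the scores given by $v'$ are non-increasing along $r$. The scores of $p+Nv'$ then decrease strictly along $r$, while $b$ is the Condorcet winner for large $N$. This contradicts (C$'$). By the claim and (H1),
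\begin{equation}\label{e:gap}
F_r^b(v+v')>F_r^{x_3}(v+v').
\end{equation}

Add to $p$ a non-negative multiple of $v$ or of $v'$ to obtain a profile $p'$ with $M_{ab}(p')=0$. By (H1), we still have $F_r^{x_3}(p')>\dots>F_r^{x_m}(p')$. Set
\[w=g_{r,2}+N(v+v')+\varepsilon p',\]
choosing first $N$ large and then $\varepsilon>0$ small. This profile is $ab$-tied, and satisfies
\begin{align}
F_q^{x_3}(w)>\dots>F_q^{x_m}(w)&\qquad\text{for every $\{a,b\}$-duel }q,\label{e:one}\\
F_r^b(w)>F_r^{x_3}(w)>\dots>F_r^{x_m}(w).&\label{e:two}
\end{align}
Indeed, \eqref{e:one} holds for $g_{r,2}$, and $v+v'$ lowers all these scores equally. The first inequality of \eqref{e:two} comes from \eqref{e:gap}. The others hold strictly for $p'$, and weakly for each voter of $g_{r,2}+N(v+v')$ by (H1).

Apply Lemma \ref{l:tie} to $w$, and let $q$ be an $\{a,b\}$-duel in the resulting cycle. Its successor begins with $ab$, so it equals $r$ by \eqref{e:one}. Thus $r$ belongs to the cycle. The successor of $r$ is then led by $a$, so it equals $r$ by \eqref{e:two}. The cycle is therefore reduced to $r$, and $q=r$.
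\end{proof}

\subsection{The scores of the other candidates}

\begin{lemm}\label{l:linear}
For every poll $r=ab\cdots$, there is $\theta_r\in[0,1]$ such that
\begin{equation}\label{e:theta}
F_r^c=\theta_rM_{ca}+(1-\theta_r)M_{cb}\qquad\text{for all }c\notin\{a,b\}.
\end{equation}
\end{lemm}

\begin{proof}
It suffices to prove \eqref{e:theta} with a coefficient $\theta_{r,c}\in[0,1]$ that may depend on $c$. Indeed, a voter whose preference begins with $bcda$ then gives $c$ and $d$ the scores $2\theta_{r,c}-1$ and $2\theta_{r,d}-1$. So $\theta_{r,c}\ge\theta_{r,d}$ by (H1), and equality follows by symmetry.

We argue by induction on the position $k\ge3$ of $c$, for all polls at once. Assume the formula for the positions $3,\dots,k-1$ of every poll; for $k=3$ there is nothing to assume. Let $r=x_1\cdots x_m$ with $x_1=a$ and $x_2=b$, and set $H=\{x_1,\dots,x_k\}$. Let $Z$ be the cone of profiles at which all margins inside $H$ vanish.

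\medskip\noindent\emph{Step 1: $F_r^{x_k}\ge0$ on $Z$.}
Suppose that $F_r^{x_k}(w)<0$ for some $w\in Z$. Add a large multiple of $g_{r,k}$ to $w$. Since $r$ is an $\{a,b\}$-duel, we may then assume that the members of $H$ beat all other candidates and that
\[0>F_r^{x_k}(w)>\dots>F_r^{x_m}(w).\]
Choose a profile $e$ with margins
\[M_{ab}=1,\qquad M_{ax_i}=M_{bx_i}=i\quad(3\le i<k),\qquad M_{x_kx_i}=1\quad(1\le i<k),\]
and zero margin on all other pairs. For $\varepsilon>0$, the Condorcet winner of $w+\varepsilon e$ is $x_k$. By Lemma \ref{l:duel} and the induction hypothesis, at this profile $a$ has score $\varepsilon$, $b$ has score $-\varepsilon$, and $x_i$ has score $-i\varepsilon$ for $3\le i<k$. For small $\varepsilon$, the scores thus decrease strictly along $r$, contradicting (C$'$).

\medskip\noindent\emph{Step 2: the equality case.}
Let $Q$ be the set of polls obtained from $r$ by permuting $x_3,\dots,x_k$, and let $c(q)$ be the $k$-th candidate of $q\in Q$. All these polls are $\{a,b\}$-duels. We show that if $F_q^{c(q)}(w_0)\le0$ for some $w_0\in Z$ with positive weights, then the formula holds for position $k$ of $q$.

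Write $c=c(q)$. By Step 1 applied to $q$, the form $F_q^c$ is non-negative on $Z$. Now $Z$ is a neighborhood of $w_0$ in the common kernel of the margins inside $H$. So $F_q^c$ vanishes on this kernel, and is a linear combination of these margins:
\[F_q^c=\sum_{x\in H\setminus\{c\}}\alpha_xM_{cx}+R,\]
where $R$ is a combination of margins not involving $c$.

Take any voter $v$, and move $c$ to the top, then to the bottom, of her preference. This does not change $R(v)$, so (H2) gives $\sum_x\alpha_x+R(v)=1$ and $-\sum_x\alpha_x+R(v)=-1$. Hence $R=0$ and $\sum_x\alpha_x=1$.

For $x\in H\setminus\{a,b,c\}$, a voter whose preference begins with $xc$ gives $1-2\alpha_x=1$ by \eqref{e:duel}, so $\alpha_x=0$. Finally, a voter whose preference begins with $bca$ gives $2\alpha_a-1\in[-1,1]$. The formula holds with $\theta_{q,c}=\alpha_a$.

\medskip\noindent\emph{Step 3: the equality case occurs for $r$.}
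Let $w_0=g_{r,k}+\delta u$, which lies in $Z$ and has positive weights. We take $\delta>0$ so small that at $w_0$:
\begin{itemize}
\item[$(*)$] after every $\{a,b\}$-duel, the members of $H$ score strictly more than the non-members, and the scores of $x_{k+1},\dots,x_m$ decrease strictly.
\end{itemize}
Choose a profile $e'$ with $M_{ax_i}=M_{bx_i}=i$ for $3\le i\le k$, and zero margin on all other pairs. For $\varepsilon>0$, the profile $w=w_0+\varepsilon e'$ is $ab$-tied. We take $\varepsilon$ so small that $(*)$ holds at $w$, and that $F_q^{c(q)}(w)>0$ for each $q\in Q$ with $F_q^{c(q)}(w_0)>0$.

Apply Lemma \ref{l:tie} to $w$. By (iii) and $(*)$, the successor of an $\{a,b\}$-duel in the resulting cycle lies in $Q$, and is thus again an $\{a,b\}$-duel. So the whole cycle lies in $Q$.

Let $q$ be any poll of this cycle. If $F_q^{c(q)}(w_0)$ were positive, we would have $F_q^{c(q)}(w)>0=F_q^a(w)$, and $a$ would not lead the successor of $q$. So Step 2 applies, and the formula holds for position $k$ of $q$. Together with the induction hypothesis, this gives
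\[F_q^{x_i}(w)=-i\varepsilon\qquad(3\le i\le k).\]
The successor of $q$ is therefore $r$. Thus $r$ is itself a poll of the cycle, and the formula holds for its position $k$.
\end{proof}

\subsection{End of the proof of Theorem \ref{t:unique}}

By Lemmas \ref{l:duel} and \ref{l:linear} and by \eqref{e:LR}, it remains to show that $\theta_r=1$ for every poll $r=zx_2\cdots x_m$. We borrow the mechanism of Kloeckner's example \cite[\S4.1]{Klo20}, in which a narrow Condorcet winner faces a majority cycle. Take a profile with margins
\begin{equation}\label{e:cyclic}
M_{zx_i}=i\varepsilon\quad(2\le i\le m),\qquad M_{x_3x_2}=M_{x_4x_3}=\dots=M_{x_mx_{m-1}}=M_{x_2x_m}=1,
\end{equation}
and zero margin on all other pairs. This is possible because $m\ge4$. The Condorcet winner is $z$, and every other candidate loses by a margin of $1$ to some candidate other than $z$. Choose $\varepsilon>0$ so that $2m\varepsilon<1-\theta_q$ for every poll $q$ with $\theta_q<1$.

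Consider a poll $q=zb\cdots$, and let $c\neq z$ satisfy $M_{cb}=1$. If $\theta_q<1$, then
\[F_q^c\ge1-\theta_q-m\varepsilon>m\varepsilon\ge F_q^z,\]
so $z$ loses the lead. If $\theta_q=1$, then $F_q^z>0$ and $F_q^{x_i}=-i\varepsilon$ for all $i$, so the next poll is $r$.

These conclusions persist at a nearby generic profile, which has a good cycle by (E). Every poll $q$ of this cycle has $\theta_q=1$ and is followed by $r$. So $r$ belongs to the cycle, and $\theta_r=1$. This proves Theorem \ref{t:unique}.\qed

\section{Bad cycles for all sincere, expressive ranking heuristics}\label{s:cycles}

We can now prove the impossibility theorem.

\begin{theomain}\label{t:cycles}
For every $m\ge4$ there is $\eta>0$ with the following property. For every sincere and expressive ranking heuristic on $m$ candidates, there is a generic profile of total weight $1$ such that:
\begin{itemize}
\item there is a Condorcet winner, and all her margins are at least $\eta$;
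\item after every poll, the scores of any two candidates differ by at least $\eta$;
\item either some cycle never elects the Condorcet winner, or every cycle is bad.
\end{itemize}
In particular, the Polling Dynamics of this profile has a bad cycle.
\end{theomain}

\begin{proof}
We first find, for each heuristic, a generic profile with a Condorcet winner that satisfies the third item.

If the heuristic is not the Leader Rule, apply Theorem \ref{t:unique} with $K=\infty$. For some generic profile with a Condorcet winner, either (C) fails and some cycle never elects her, or (E) fails and every cycle is bad.

For the Leader Rule the statement is due to Kloeckner \cite[\S4.1]{Klo20}, and it can be read off \eqref{e:cyclic} with $\varepsilon<1/m$. After any poll led by a candidate other than $z$, the score of $z$ is at most $m\varepsilon<1$, while some other candidate has score $1$. So, at a nearby generic profile, an orbit that starts with a leader other than $z$ never elects $z$.

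It remains to make the bounds uniform. For each heuristic $\sigma$, normalize the profile $w_\sigma$ just found to have total weight $1$. Choose $\eta_\sigma>0$ strictly smaller than the margins of its Condorcet winner and than all gaps between scores. Scores depend continuously on the heuristic. Hence all heuristics in a neighborhood of $\sigma$ have, at $w_\sigma$, the same Polling Dynamics and gaps larger than $\eta_\sigma$. The set of heuristics is a finite product of simplices, so finitely many such neighborhoods cover it. We let $\eta$ be the least of the corresponding $\eta_\sigma$.
\end{proof}

To summarize:
\begin{important}
With four or more candidates, no sincere and expressive way of reacting to the last poll ranking guarantees that the polls settle on an existing Condorcet winner.
\end{important}

These cycles rely on no tie, so they enjoy the kind of robustness established in \cite[\S3]{Klo20}. Here it is uniform over the heuristics.

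\begin{coro}
For the profile of Theorem \ref{t:cycles}, the sequence of polls is unchanged if, at each step, a fraction less than $\eta/4$ of the voters cast arbitrary ballots, for example their previous ones. Moreover, for every integer $n>4\,m!/\eta$, some profile with integer weights of sum $n$ has the same Condorcet winner and the same Polling Dynamics.
\end{coro}

\begin{proof}
Changing the ballots or the preferences of a fraction $\delta$ of the voters changes each difference of scores by at most $4\delta$, and each margin by at most $2\delta$. The weights can be rounded to multiples of $1/n$ by moving a fraction at most $m!/n$ of the voters.
\end{proof}

Thus it does not help voters to know the size of the electorate, once it is large.

\begin{rema}
Theorem \ref{t:cycles} fails for $m=3$, as noted for the Leader Rule in \cite[\S4.1]{Klo20}. Under this rule the Condorcet winner always has a positive score, hence so does the next leader. By \eqref{e:LR}, a new leader therefore beats the previous one. With three candidates and a Condorcet winner there is no majority cycle, so the leader is eventually constant, and Lemma \ref{l:laslier} applies.
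\end{rema}

\begin{rema}
For $m=4$, the alternative ``every cycle is bad'' cannot be deleted from Theorem \ref{t:cycles}. Consider the Leader Rule with the roles of leader and runner-up exchanged, that is, $\theta_r=0$ for all $r$. Suppose that for some generic profile, a cycle never elects the Condorcet winner $z$. Then $z$ is never second in it either, since she would lead the next poll.

Let $ab\cdots$ be a poll of the cycle and $c$ the candidate outside $\{a,b,z\}$. As $z$ has a positive score, so do the next two front-runners. Hence $c$ beats $b$, and these front-runners are $c$ and the majority winner between $a$ and $b$. The same reasoning at the next poll shows that the loser between $a$ and $b$ beats the new runner-up. So the new runner-up is $c$, the loser is $a$, and the next poll begins with $bc$. This means that $M_{cb}<M_{ba}$. The margin of the second candidate over the first thus decreases at every step, which is impossible in a cycle.
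\end{rema}

\begin{rema}
Both theorems apply to Range Voting with grades in $[0,1]$, when each voter gives non-increasing grades along her preference, $1$ to her favorite and $0$ to her last choice. Such grades are exactly the approval probabilities of a random sincere and expressive ballot.
\end{rema}

\section{Other kinds of heuristics}\label{s:other}

We now give three deterministic heuristics that do reach the Condorcet winner, for every $m\ge3$. Each relaxes one assumption of Theorem \ref{t:cycles}. They are meant to delimit the theorem, and we do not claim that voters have an individual incentive to follow them. Ties in polls are broken by a fixed order.

\subsection{Insincere ballots}

\begin{prop}
There is a neutral ranking heuristic, whose ballots are neither empty nor full but may be insincere, with the following property. For every profile with positive weights and a Condorcet winner, and every initial poll, she leads all polls from some time on.
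\end{prop}

\begin{proof}
After the poll $x_1\cdots x_m$, each voter approves the one of $x_1,x_m$ she prefers. If her favorite is $x_m$ and she ranks $x_1$ in position $k$, she also approves $x_2,\dots,x_{k-1}$. She approves nobody else.

Let $n(x)$ be the weight of the voters approving $x$, and $f(x)$ the weight of those whose favorite is $x$. Since all weights are positive,
\[n(x_m)\ge f(x_m)>n(x_2)>\dots>n(x_{m-1}).\]
The next poll is therefore $x_mx_2\cdots x_{m-1}$ with $x_1$ inserted somewhere. If the Condorcet winner $z$ is $x_1$ or $x_m$, she leads this poll. In particular she keeps the lead once she has it.

Suppose that $z$ never leads. She is then never last. Her position increases by one when $x_1$ is inserted above her, and is unchanged otherwise. So, from some time on, $x_1$ is always inserted below her and $x_m$ takes the lead. The successive leaders $\ell_t$ then satisfy $\ell_{t+1}\ne\ell_t$ and
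\[\text{weight of the voters preferring $\ell_t$ to $\ell_{t+1}$}\ \le\ n(z)\ <\ f(\ell_{t+1}).\]
Choose late times $i<j$ such that $\ell_i=\ell_j$ and $\ell_{i+1},\dots,\ell_j$ are distinct, and sum over $i\le t<j$. Every voter is counted at least once on the left, since her preference has no cycle, and at most once on the right. This is a contradiction.
\end{proof}

A ranking can therefore carry enough memory to find the Condorcet winner, provided voters give up sincerity.

\subsection{Polls giving the scores}

\begin{prop}
There is a heuristic reading the scores of the last poll, with sincere and expressive ballots, that has the following property. For every profile that has a Condorcet winner and lies outside a fixed finite union of hyperplanes, and for all initial scores, she leads from the $m$-th iteration on.
\end{prop}

\begin{proof}
Identify $A$ with $\mathbb Z/m\mathbb Z$. Let $L_p$ denote the Leader Rule applied as if $p$ were the leader and $p+1$ the runner-up. Given the scores $(F^x)_{x\in A}$ of the last poll, voters find the $p$ that minimizes $\lvert F^p+F^{p+1}\rvert$, breaking ties in a fixed way. They use $L_p$ if $F^x<0$ for all $x\ne p$, and $L_{p+1}$ otherwise.

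After $L_p$ has been used, $F^p+F^{p+1}=0$ by \eqref{e:LR}. For $q\ne p$, the sum $F^q+F^{q+1}$ is a non-zero linear form in the profile. Indeed, one of $p,p+1$ lies outside $\{q,q+1\}$, and a voter who ranks this one first and the other second approves only her favorite.

Outside finitely many hyperplanes, voters thus recover $p$ from the scores. As $F^x=M_{xp}$ for $x\neq p$, they keep $L_p$ exactly when $p$ is the Condorcet winner. The index advances by one at each step until it reaches her, and she is then the only candidate with a positive score.
\end{proof}

\subsection{Remembering several rankings}

\begin{prop}
There is a heuristic reading the rankings of the last $3m+1$ polls, with sincere and expressive ballots, that has the following property. For every profile with a Condorcet winner and every initial history, she leads all polls from some time on.
\end{prop}

\begin{proof}
Write $A=\{c_1,\dots,c_m\}$ and let $z$ be the Condorcet winner. For a poll $r$, define the \emph{test} $T_j(r)$ as follows. If $c_j$ leads $r$, voters apply the Leader Rule to $r$. Otherwise each voter approves the one she prefers between $c_j$ and the leader of $r$, together with all candidates she ranks higher. If $z=c_j$ or if $z$ leads $r$, then $z$ is approved by a majority, and any other candidate is approved only by voters who prefer that candidate to $z$. In both cases $z$ leads the next poll.

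Voters will use runs of identical polls as a clock. Let $r_{-3m},\dots,r_0$ be the initial history, and call a time $t$ a \emph{mark} if $r_{t-m}=\dots=r_t$. At time $t$, let $n$ be the least element of $\{0,\dots,2m\}$ such that $t-n$ is a mark. This only requires the last $3m+1$ polls. Voters produce $r_{t+1}$ by using:
\begin{itemize}
\item the Leader Rule applied to $r_t$, if $n=0$;
\item the test $T_n(r_t)$, if $1\le n\le m$;
\item the test $T_m(r_{t-n+m})$, if $m<n\le2m$;
\item the ballot containing only their favorite, if there is no such $n$.
\end{itemize}

There is a mark $t\ge0$. Otherwise the last case would eventually apply forever, and the resulting constant polls would create one.

Let $t\ge0$ be a mark. If $r_{t+1}=r_t$, this poll is an equilibrium of the Leader Rule, so it is led by $z$. All later times are then marks, and the poll never changes.

If $r_{t+1}\ne r_t$, none of $t+1,\dots,t+m$ is a mark. Voters run the tests $T_1,\dots,T_m$ in turn, so $z$ leads $r_{t+m+1}$. They then repeat the ballots that produced this poll until the next mark, which occurs at time $t+2m+1$ at the latest.

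In both cases we reach a mark at which $z$ leads. Starting from such a mark, the same description shows that she leads every poll up to the next mark, and hence forever.
\end{proof}

\section{Conclusion}

With four or more candidates, the bad cycles found by Kloeckner cannot be removed by giving voters another sincere and expressive way to react to the last poll ranking. Within this class the Leader Rule has a special place: it is the only heuristic whose equilibria exist and elect the Condorcet winner for all generic profiles that have one. Insincere ballots, published scores and a longer memory each make convergence possible.

Several questions remain. The constant $\eta$ comes from a compactness argument, and we have no estimate for it. Our proofs use (H2), so they do not cover heuristics that prescribe empty or full ballots. We do not know whether, for large $m$, every heuristic of our class has a cycle that \emph{never} elects the Condorcet winner. Finally, for $m\ge4$ the least number of past rankings that sincere and expressive voters need to remember lies between $2$ and $3m+1$, and it would be interesting to determine it.

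\begin{thebibliography}{LMOP18}

\bibitem[BF07]{BF07}
S.~J. Brams and P.~C. Fishburn, \emph{Approval Voting}, second edition, Springer, 2007.

\bibitem[FP26]{FP26}
F.~Frank and J.~Peters, \emph{A constant metric distortion protocol for approval voting given plurality polls}, arXiv:2608.28340, 2026.

\bibitem[HM03]{HM03}
S.~Hart and A.~Mas-Colell, \emph{Uncoupled dynamics do not lead to Nash equilibrium}, American Economic Review \textbf{93} (2003), 1830--1836.

\bibitem[HM06]{HM06}
S.~Hart and A.~Mas-Colell, \emph{Stochastic uncoupled dynamics and Nash equilibrium}, Games and Economic Behavior \textbf{57} (2006), 286--303.

\bibitem[Klo20]{Klo20}
B.~R. Kloeckner, \emph{Cycles in synchronous iterative voting: general robustness and examples in Approval Voting}, arXiv:2001.04216, 2020.

\bibitem[Las09]{Las09}
J.-F. Laslier, \emph{The Leader Rule: a model of strategic approval voting in a large electorate}, Journal of Theoretical Politics \textbf{21} (2009), 113--136.

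\bibitem[LMOP18]{LMOP18}
O.~Lev, R.~Meir, S.~Obraztsova and M.~Polukarov, \emph{Heuristic voting as ordinal dominance strategies}, arXiv:1811.05529, 2018.

\bibitem[McG53]{McG53}
D.~C. McGarvey, \emph{A theorem on the construction of voting paradoxes}, Econometrica \textbf{21} (1953), 608--610.

\bibitem[Mei17]{Mei17}
R.~Meir, \emph{Iterative voting}, in Trends in Computational Social Choice (U.~Endriss, ed.), AI Access, 2017, 69--86.

\bibitem[RE12]{RE12}
A.~Reijngoud and U.~Endriss, \emph{Voter response to iterated poll information}, Proceedings of AAMAS, 2012.

\bibitem[WBW26]{WBW26}
M.~Weigel, D.~Berriaud and R.~Wattenhofer, \emph{Trembling toward Duverger: convergence and cycles in synchronous plurality dynamics}, arXiv:2610.23330, 2026.

\bibitem[You75]{You75}
H.~P. Young, \emph{Social choice scoring functions}, SIAM Journal on Applied Mathematics \textbf{28} (1975), 824--838.

\end{thebibliography}

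\end{document}
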